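# CodeDrop: The Price of Correlated Masks in Random Dropout on GNNs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dropout for graph neural networks (GNNs) comes in many forms, which differ in how their masks are correlated. Capacity penalties such as that of FlexiDrop see only the retention probabilities. We ask how much capacity the correlations can add. Consider the mask-averaged output of an $L$-layer ReLU GNN on $N$ nodes, with retention probabilities at least $p$, normalized by the product of norms in the FlexiDrop penalty. We prove that its worst-case Rademacher complexity, over all graphs, widths and within-layer mask laws, is
$$p^{o(1)}\min\{1,(p^DN)^{-1/2}\},\qquad D=\min\{L-1,2\}.$$
Thus correlation costs a factor $p^{-1/2}$ at depth two and a factor $p^{-1}$ at every greater depth. The factor $p^{o(1)}$ cannot be removed, and it is governed by coding theory. The complexity can stay above a constant on $p^{-\Omega(1)}$ nodes if and only if constant-query locally decodable codes of polynomial length exist.

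## I. Introduction

GNNs are commonly regularized by deleting part of their computation at random. One may delete features [2], nodes [3], edges [4] or single messages [5]. These methods can have identical retention probabilities and very different joint laws.

Zhou, Liu and Zhao [1] study the network averaged over its masks. Their method, FlexiDrop, penalizes $\prod_l B^{(l)}\|\mathbf p^{(l)}\|_2$, where $B^{(l)}$ bounds the column norms in layer $l$ and $\mathbf p^{(l)}$ lists its retention probabilities. Their analysis uses two different laws: independent entries for a linear model, and a mask shared by all nodes for a deep model. For a linear model the choice is irrelevant, since the average depends only on the marginals. For a nonlinear model it raises a question: *how well do the retention probabilities alone control capacity?*

When all retention probabilities equal $p$, the penalty is proportional to $p^L$. The earlier layer-by-layer bounds [6], [7] are proportional to $p^{L/2}$. We show that, for general mask laws, the correct factor is $p^{L-1}$ when $L\ge3$ and $p^{3/2}$ when $L=2$. Our contributions are the following.

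- We prove an upper bound for every mask law that is independent across layers. After normalization it is free of the graph and the widths, and polynomial in the depth (Theorem 3).
- We construct a group dropout scheme, CodeDrop, that attains the same power of $p$ at every sample size (Theorem 4).
- We show that capacity at fixed accuracy is equivalent to the length problem for locally decodable codes (Theorem 6). For masks that treat features symmetrically, the dependence on $p$ disappears (Theorem 10).

## II. Related Work

**Dropout and Rademacher complexity.** Gao and Zhou [6] state a factor $p^{L/2}$ for networks with frozen masks. Zhai and Wang [7] bound the averaged feed-forward network and use the bound as a regularizer. For Euclidean column norms, their factor per layer is $\|\mathbf p^{(l)}\|_1^{1/2}$. Data-dependent bounds appear in [8], [9]. Theorem 5 of [1] states the smaller factor $\|\mathbf p^{(l)}\|_2$ for shared masks. Its proof bounds $\mathbb E\|\mathbf r\|_2$ by $\|\mathbb E\mathbf r\|_2$, which reverses Jensen's inequality. We neither use nor contradict that theorem.

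**Norm-based capacity.** Our upper bound uses exponential-moment peeling [10], the view of a ReLU network as a distribution on paths [11], quadratic offsets [12], and random discretization in the spirit of [13]. The new step makes all sample nodes draw their paths from small common pools of features. This stops the loss in $p$ from compounding with depth. Lemma 9 is a reweighted form of neighbor sampling [14].

**Locally decodable codes.** Katz and Trevisan [15] introduced these codes and the disjoint-query argument that we use. Briët, Dvir and Gopi [16] characterized them by failures of uniform convergence for smooth functions on the Boolean cube. That is the closest precedent for Theorem 6, and we use one of their lemmas. We know of no earlier connection between these codes and dropout.

## III. Theoretical Analysis

This section fixes the complexity measure and the model, and then proves the upper bound.

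### A. Rademacher complexity

**Definition 1.** For a sample $\mathcal S$ of $N$ nodes and independent uniform signs $\epsilon_u$, let
$$\mathfrak R_{\mathcal S}(\mathcal F)=\mathbb E\sup_{f\in\mathcal F}\frac1N\sum_{u\in\mathcal S}\epsilon_uf(u).$$

Write $\sigma(t)=\max\{t,0\}$. We need the following form of the contraction principle [18].

**Lemma 2.** *For real functions $g,t_u$ on a finite set $A$ and real constants $\pi_u$,*
$$\mathbb E\max_A e^{g+\sum_u\epsilon_u\pi_u\sigma(t_u)}\le\mathbb E\max_A e^{g+\sum_u\epsilon_u\pi_ut_u}.$$

*Proof.* Absorb the sign of $\pi_u$ into $\epsilon_u$ and its modulus into $t_u$. By conditioning, it suffices to treat one coordinate. Put $M_\pm=\max e^{g\pm t}$ and $M=\sqrt{M_+M_-}$, so that $e^g\le M$. Twice the left side is at most $\max\{M_+,M\}+\min\{M_-,M\}\le M_++M_-$. ∎

### B. Dropout in graph neural networks

**Setup.** Let $L\ge2$ and $D=\min\{L-1,2\}$. On a finite graph, fix aggregation coefficients $a^l_{vw}\ge0$ with $\sum_wa^l_{vw}=1$. The network is
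$$z^l_{vj}=\sum_{w,k}a^l_{vw}\,r^l_{vwk}\,h^{l-1}_{wk}\,W^{(l)}_{kj},\qquad h^l=\sigma(z^l),\qquad h^0=z^0=x.$$
Every column of $W^{(l)}$ has Euclidean norm at most $B^{(l)}$. Layer $L$ has one output, and the predictor is $f(u)=\mathbb E z^L_u$.

The binary arrays $r^1,\dots,r^L$ are independent of one another, their laws do not depend on the weights, and $\mathbb E r^l_{vwk}=p^{(l)}_k\ge p$. *Within a layer the joint law is arbitrary.* Put
$$\Gamma=\max_w\|x_w\|_\infty\prod_{l=1}^LB^{(l)}\|\mathbf p^{(l)}\|_2 .$$
Let $\mathcal F$ be the class of all functions $f/\Gamma$ as the weights vary. Let $\mathfrak R^*_L(N,p)$ be the supremum of $\mathfrak R_{\mathcal S}(\mathcal F)$ over all such models and all samples of size $N$.

It is convenient to rescale. Define
$$\nu_l(k)=\frac{(p^{(l)}_k)^2}{\|\mathbf p^{(l)}\|_2^2},\qquad \xi^l_{vwk}=\frac{r^l_{vwk}}{p^{(l)}_k},\qquad \omega^l_{kj}=\frac{\|\mathbf p^{(l)}\|_2W^{(l)}_{kj}}{B^{(l)}p^{(l)}_k}.$$
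By homogeneity, $\mathcal F$ consists of the mean outputs $f_\omega$ of the network
$$z^l_{vj}=\sum_{w,k}\mu^l_v(w,k)\,\omega^l_{kj}\,h^{l-1}_{wk},\qquad \mu^l_v(w,k)=a^l_{vw}\nu_l(k)\xi^l_{vwk},\tag{1}$$
where
$$|x_{wk}|\le1,\qquad\mathbb E\xi=1,\qquad0\le\xi\le1/p,\qquad\sum_k\nu_l(k)(\omega^l_{kj})^2\le1.$$
We use this form from now on. Induction gives $\mathbb E|z^l_{vj}|\le1$.

We also need three auxiliary recursions. Let $b^l_{vw}=1/L+\sum_k\nu_l(k)\xi^l_{vwk}$. Starting from $H^0=J^0=G^0=1$, define
$$H^l_v=\sum_{w,k}\mu^l_v(w,k)H^{l-1}_w,\qquad J^l_v=\sum_wa^l_{vw}b^l_{vw}J^{l-1}_w,$$
$$G^l_{vj}=\sum_{w,k}\mu^l_v(w,k)\Big((\omega^l_{kj})^2+\frac1{4L}\Big)G^{l-1}_{wk}.$$
Then $J>0$, and independence across layers gives
$$\mathbb EH^l_v=1,\qquad \mathbb EJ^L_v=Z:=(1+1/L)^L\le e,\qquad\mathbb EG^l_{vj}\le e^{1/4}.$$

**Upper bound of Rademacher complexity.**

**Theorem 3.** *For all $N$, $p$ and $L\ge2$,*
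$$\mathfrak R^*_L(N,p)\le\min\left\{1,\;8\sqrt{\frac{L^3\ln(2L)}{p^DN}}\right\}.$$
*If the masks do not depend on the feature index, as in node or edge dropout with fixed aggregation coefficients, then $\mathfrak R_{\mathcal S}(\mathcal F)\le4\sqrt{L\ln(2L)/N}$.*

*Proof.* The bound $1$ follows from $|f_\omega|\le1$. Since the last layer is linear, we may take $\xi^L\equiv1$. We restrict $\omega$ to a finite set containing one maximizer for each sign vector.

*Step 1: sampling paths.* Put $n_l=n=\lceil L/p\rceil$ for $l<L$, and $n_L=n_{L+1}=1$. We sample in stages $L+1,L,\dots,1$, with randomness independent of $\epsilon$ and $\omega$. Write $\mathbb E_l$ for expectation given $\epsilon$ and stages $L+1,\dots,l$.

At stage $L+1$, each $u\in\mathcal S$ draws its own copy of all masks, from the law with density $J^L_u/Z$ relative to the original one. Every quantity attached to $u$ is computed with this copy, and we often omit the index $u$. Set $v_L=u$ and $\Pi_{L+1}=Z/J^L_u$. Let $k_{L+1}=\kappa^{L+1}_1$ be the output index.

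At stage $l\le L$, draw a *pool* $\kappa^l_1,\dots,\kappa^l_{n_l}$ independently from $\nu_l$, and draw an independent $U_l$ uniformly from $[0,1)$. These are common to all $u$. The rounded weight
$$\tilde\omega^l_{kj}=\lfloor\sqrt L\,\omega^l_{kj}+U_l\rfloor/\sqrt L$$
has mean $\omega^l_{kj}$ and variance at most $1/(4L)$.

Each path now moves from $v=v_l$ to $v_{l-1}=w$ with probability $a^l_{vw}b^l_{vw}J^{l-1}_w/J^l_v$. It then takes $k_l=\kappa^l_s$, choosing $s$ with probability proportional to $\xi^l_{vw\kappa^l_s}$, or arbitrarily if these all vanish. Put
$$\hat\xi=\frac1{n_l}\sum_s\xi^l_{vw\kappa^l_s},\qquad\rho_l=\frac{\hat\xi\,J^l_v}{b^l_{vw}J^{l-1}_w},\qquad\Pi_l=\Pi_{l+1}\,\rho_l\,\tilde\omega^l_{k_lk_{l+1}}.$$

For every function $\phi$ determined by the earlier stages,
$$\mathbb E_{l+1}[\rho_l\,\phi(v_{l-1},k_l)]=\sum_{w,k}\mu^l_v(w,k)\phi(w,k).\tag{2}$$
Given $w$ and any one pool entry, the conditional mean of $\hat\xi$ is at most $b^l_{vw}$. For $l<L$, this holds because that entry contributes at most $1/(np)\le1/L$. For $l=L$, it holds because $\hat\xi=1$. Hence, for $\phi\ge0$,
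$$\mathbb E_{l+1}[\rho_l^2J^{l-1}_{v_{l-1}}\phi(v_{l-1},k_l)]\le J^l_v\sum_{w,k}\mu^l_v(w,k)\phi(w,k).\tag{3}$$
Applying (3) for $l=1,\dots,L$ gives $\mathbb E_{L+1}\Pi_1^2\le\Pi_{L+1}^2J^L_uG^L_u$. Undoing the change of law gives
$$\mathbb E\Pi_1^2\le Ze^{1/4}<4.$$

*Step 2: the offset.* Call $\tilde\omega^l_{\kappa^l_s\kappa^{l+1}_t}$ the *pool weights* of layer $l$. Their total number is
$$T=\sum_{l=1}^Ln_ln_{l+1}\le Ln^D\le4L^3p^{-D}.$$
Let $R$ be the sum of their squares. The column constraint gives $\mathbb ER\le9T/8$. For $\lambda>0$, define the following functions of $\omega$:
$$Q=R+\frac{\lambda^2}2\sum_u\Pi_{u,1}^2,\qquad X_l=\lambda\sum_u\epsilon_u\Pi_{u,l}\,z^{l-1}_{v_{l-1}k_l}-\mathbb E_lQ.$$
For $l\le L$, let $X'_l$ be the same expression with $h^{l-1}$ in place of $z^{l-1}$. By (2), $X_{l+1}=\mathbb E_{l+1}X'_l$.

*Step 3: peeling.* Let $\mathcal P_l$ partition the set of weights according to the values of the pool weights of layers $l,\dots,L$. This partition is determined by stages $L+1,\dots,l$, and $\mathcal P_{L+1}$ is trivial. Put
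$$\Phi_l=\mathbb E\sum_{A\in\mathcal P_l}\max_Ae^{X_l}.$$
Then
$$\Phi_{l+1}\le\mathbb E\sum_{A\in\mathcal P_{l+1}}\max_Ae^{X'_l}\le\mathbb E\sum_{A\in\mathcal P_l}\max_Ae^{X'_l}\le\Phi_l .$$
The first inequality is Jensen's. The second holds because $\mathcal P_l$ refines $\mathcal P_{l+1}$. The third is an equality for $l=1$. For $l>1$ it is Lemma 2, since every $\Pi_{u,l}$ is constant on each cell of $\mathcal P_l$.

On a cell of $\mathcal P_1$, the function $X_1$ is constant. The inequality $\cosh t\le e^{t^2/2}$ gives $\mathbb E_\epsilon e^{X_1}\le e^{-R}$. Different cells have different pool weights, so
$$\Phi_1\le\Big(\sum_{i\in\mathbb Z}e^{-i^2/L}\Big)^T\le(1+\sqrt{\pi L})^T.$$

Finally, $\mathbb E[\Pi_{u,L+1}z^L_u]=f_\omega(u)$. By Jensen's inequality, $\ln\Phi_{L+1}\ge\lambda N\mathfrak R_{\mathcal S}(\mathcal F)-\max_\omega\mathbb EQ$. Therefore
$$\lambda N\mathfrak R_{\mathcal S}(\mathcal F)\le2\lambda^2N+T\big(\tfrac98+\ln(1+\sqrt{\pi L})\big)\le2\lambda^2N+2T\ln(2L).$$
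Optimizing $\lambda$ gives $\mathfrak R_{\mathcal S}(\mathcal F)\le4\sqrt{T\ln(2L)/N}$, which proves the first claim. If the masks do not depend on $k$, then $\hat\xi\le b^l_{vw}$ even for pools of size one, and we may take $T=L$. ∎

## IV. CodeDrop

This section shows that the power of $p$ in Theorem 3 is optimal. The weights will store a codeword, and the mask at each node will select positions from which that node's label can be decoded.

### A. Setup

A *grouped model* has only self-loops, all inputs equal to $1$, and all retention probabilities equal to $p$. Each node $u$ has $D$ partitions $\mathcal M^1_u,\dots,\mathcal M^D_u$ of $[n]$ into *groups* of size $q$. It keeps each group independently with probability $p$.

- Layer 1 has input features $k\in[n]$. Feature $k$ survives when its group in $\mathcal M^1_u$ does.
- If $D=2$, layer 2 has input features $(y,j)\in[n]\times\{0,\dots,q\}$. Feature $(y,j)$ survives when the group of $y$ in $\mathcal M^2_u$ does.
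- Layer $D+1$ has $q$ input features, and later layers have one. Each of these layers is masked by a single Bernoulli bit.

Such masks also arise from independent node dropout in a relational GCN [19] with $n$ relations. To obtain layer 1, give $u$ one neighbor per group, joined to $u$ by the relations in that group.

For a binary array $c$ indexed by $[n]^D$, let $P_u(c)$ be the fraction of boxes $S_1\times\dots\times S_D$, with $S_i\in\mathcal M^i_u$, on which $c$ has odd sum.

### B. Lower bound of Rademacher complexity

**Theorem 4.** *For every $\beta\in(0,1)$ there is $p_0>0$ such that, for all $p<p_0$, $L\ge2$ and $N\ge1$,*
$$\mathfrak R^*_L(N,p)\ge\big(\log_2(1/p)\big)^{-9/\beta}\min\Big\{1,\big(p^{D(1-\beta)}N\big)^{-1/2}\Big\}.$$
*A grouped model of width at most $1/p$ attains this bound.*

Theorems 3 and 4 give the formula in the abstract, for fixed $L$ as $p\to0$, uniformly in $N$. We first show that a grouped model can compute parities.

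**Lemma 5.** *There is $\alpha=\alpha(q,D)\in[1/(8q^4),1]$ with the following property. In a grouped model, for every array $c$, some $f\in\mathcal F$ satisfies $|f(u)-\alpha P_u(c)|\le4np/q$ for all $u$.*

*Proof.* The single-bit masks multiply the output by independent factors of mean one, so we ignore them. Give all layers after $D+1$ the weight $1$. Every weight below lies in $[-1,1]$. Hence the weights are admissible and $|z^L_u|\le H:=H^D_u$.

Let $\mathcal E$ be the event that exactly one group $S_i$ of each partition survives, and put $\tau=q/(np)$. On $\mathcal E$ we have $H=\tau^D$, so
$$\theta:=\mathbb E[H1_{\mathcal E}]=(1-p)^{D(n/q-1)}\ge1-Dnp/q.$$
Put $d_0=1$ and $d_j=2(-1)^j$ for $j\geq1$. The parity of an integer $s\in[0,q]$ is $\operatorname{par}(s)=\sum_{j=0}^{q-1}d_j\sigma(s-j)$. Below, $0\le i,j<q$.

For $D=1$, take $\omega^1_{kj}=c_k-j/q$ and $\omega^2_j=d_j/2$. On $\mathcal E$ we have $z^1_j=\tau(s-j)/q$, where $s=\sum_{k\in S_1}c_k$. The output is $\alpha\tau\operatorname{par}(s)$ with $\alpha=1/(2q^2)$.

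For $D=2$, take
$$\omega^1_{k,(y,j)}=c_{ky}-\frac jq,\quad\omega^1_{k,(y,q)}=1,\quad\omega^2_{(y,j),i}=\frac{d_j}2,\quad\omega^2_{(y,q),i}=-\frac i{2q^2},\quad\omega^3_i=\frac{d_i}2.$$
On $\mathcal E$ we have
$$z^2_i=\frac{\tau^2(s-i)}{2q^2(q+1)},\qquad s=\sum_{y\in S_2}\operatorname{par}\Big(\sum_{k\in S_1}c_{ky}\Big).$$
The output is $\alpha\tau^2\operatorname{par}(s)$ with $\alpha=1/(4q^3(q+1))$.

Given $\mathcal E$, the surviving box is uniform. Thus $\mathcal E$ contributes $\alpha\theta P_u(c)$ to $f(u)$. Its complement contributes at most $1-\theta$ in absolute value. The total error is at most $2(1-\theta)\le4np/q$. ∎

*Proof of Theorem 4.* We use the classical decoding of Reed–Muller codes along lines. Put $\ell=\log_2(1/p)$, and let $q$ be a power of two in $[\ell^{2/\beta},2\ell^{2/\beta})$. Let $m$ be the largest integer with $128q^{m+3}p\le1$. For small $p$ we have $2\le m\le\ell$. Take $n=q^m$ and identify $[n]$ with $\mathbb F_q^m$. Then $4np/q\le\alpha/4$, and the width is at most $n(q+1)\le1/p$.

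Homogeneous polynomials of degree $q-1$ form a space of functions on $\mathbb F_q^m$ of dimension
$$N_0=\binom{q+m-2}{m-1}\ge(q/m)^{m-1}\ge\frac{p^{-1+\beta/2}}{128q^5}\ge p^{-(1-\beta)}.$$
Here we used the maximality of $m$, the bound $m^m\le q^{m\beta/2}\le p^{-\beta/2}$, and the smallness of $p$. Choose a set $U$ of $N_0$ points and such polynomials $g_u$ with $g_u(u')=1[u=u']$ for $u,u'\in U$. The points of $U$ are nonzero.

The sum $\sum_{t\in\mathbb F_q}t^i$ is $0$ for $0\le i<q-1$ and $1$ for $i=q-1$. Consequently,
$$\sum_{t\in\mathbb F_q}g_u(y+tu')=g_u(u')\qquad\text{for all }y.$$
Fix an additive map $\varphi:\mathbb F_q\to\mathbb F_2$ with $\varphi(1)=1$, and put $c_u=\varphi\circ g_u$. On every line of direction $u'\in U$, the parity of $c_u$ is $1[u=u']$.

*CodeDrop* is the following grouped model. Each node has a type $(u_1,\dots,u_D)\in U^D$, and its $i$-th partition consists of the lines of direction $u_i$. Given a set of types, let $c$ be the sum modulo two of $c_{u_1}\otimes\dots\otimes c_{u_D}$ over that set. Then $P(c)$ is the indicator of the set. By Lemma 5, some $f\in\mathcal F$ is at least $3\alpha/4$ on these types and at most $\alpha/4$ on all others.

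Distribute the $N$ nodes among the types, with at most $t=\lceil N/N_0^D\rceil$ in each. Given $\epsilon$, select the types whose sign sum is positive. Every $f$ is constant on each type, and subtracting $\alpha/2$ from all functions does not change the complexity. By Khintchine's inequality, a sum of $t'\le t$ signs has mean modulus at least $\sqrt{t'/2}\ge t'/\sqrt{2t}$. Hence
$$\mathfrak R_{\mathcal S}(\mathcal F)\ge\frac{\alpha}{4\sqrt{2t}}\ge\frac\alpha8\min\Big\{1,\sqrt{N_0^D/N}\Big\}.$$
Finally, $\alpha/8\ge\ell^{-8/\beta}/1024\ge\ell^{-9/\beta}$ for small $p$. ∎

### C. Equivalence with locally decodable codes

We next show that the use of codes is unavoidable. A map $C:\{\pm1\}^N\to\{0,1\}^n$ is a *$(q,\delta,\eta)$-locally decodable code* (LDC) if each index $u$ has a randomized decoder with the following property. From any word within distance $\delta n$ of $C(\epsilon)$, it reads at most $q$ positions non-adaptively and returns $\epsilon_u$ with probability at least $1/2+\eta$.

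**Theorem 6.** *Fix $L\ge2$.*

*(a) For all $q\ge2$ and $\delta,\eta>0$ there are $c_0,\gamma>0$ such that the following holds. If a $(q,\delta,\eta)$-LDC encodes $N$ bits into at most $c_0/p$ bits, then $\mathfrak R^*_L(N,p)>\gamma$.*

*(b) For every $\gamma>0$ there are $q,\delta,\eta,c_0,C_0>0$ such that the following holds. If $\mathfrak R^*_L(N,p)>\gamma$, then some $(q,\delta,\eta)$-LDC encodes at least $\lfloor c_0N\rfloor$ bits into at most $C_0p^{-D}$ bits.*

For $L=2$, the lengths in (a) and (b) agree up to constants. At every depth the theorem has three consequences.

1. LDCs for $N$ bits have length $\Omega(N^{q/(q-1)})$ [15]. So constant complexity forces $N=o(p^{-D})$, and the factor $p^{o(1)}$ in our main formula cannot be replaced by a constant.
2. Ball, Podolskii and Prior [17, Theorem 3] give binary three-query LDCs of length $2^{2^{O((\log\log N)^2)}}$. So the complexity can remain constant on $\exp\exp\big(\Omega(\sqrt{\log\log(1/p)})\big)$ nodes.
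3. It can remain constant on $p^{-\Omega(1)}$ nodes if and only if constant-query LDCs of polynomial length exist. That question is listed as open in [17].

We need three lemmas.

**Lemma 7** ([16, Lemma 1.11]). *Suppose that $C:\{\pm1\}^N\to\{0,1\}^n$ has non-adaptive $q$-query decoders that read each position with probability at most $s/n$. Suppose that they recover $\epsilon_u$ from $C(\epsilon)$ with probability at least $1/2+\eta$, on average over uniform $\epsilon$ and $u$. Then some $(q,\Omega(\eta/s),\Omega(\eta))$-LDC encodes $\Omega(\eta^2N/\log(1/\eta))$ bits into $n$ bits.*

**Lemma 8.** *(i) For an integer $K\ge1$, round all weights toward zero into $\mathbb G_K=\{i/K:i\in\mathbb Z,\ |i|\le K^2\}$. This keeps them admissible and changes $f_\omega(u)$ by at most $2L/K$.*

*(ii) Take $\xi^L\equiv1$, and draw pools $\kappa$ as in Theorem 3, with any $n\geq1$. Let $f^\kappa_\omega$ be the mean output of (1) when each $\nu_l$ is replaced by the empirical measure of its pool. Then $|\mathbb E_\kappa f^\kappa_\omega(u)-f_\omega(u)|\le2L/\sqrt{np}$.*

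*Proof.* In both parts we track the largest mean absolute error of a coordinate of $z^l$. The error inherited from the previous layer is multiplied by at most $\sum_k\nu_l(k)|\omega^l_{kj}|\le1$.

In (i), each weight moves by at most $(1+\omega^2)/K$, and $\mathbb E|h|\le1$. So each layer adds at most $2/K$.

In (ii), Cauchy–Schwarz over paths gives $(h^{l-1}_{wk})^2\le H^{l-1}_wG^{l-1}_{wk}$. Condition on the masks. By the variance bound for an empirical mean and Minkowski's inequality, a layer $l<L$ adds at most
$$n^{-1/2}\sum_wa^l_{vw}\Big(H^{l-1}_w\sum_k\nu_l(k)(\omega^l_{kj}\xi^l_{vwk})^2G^{l-1}_{wk}\Big)^{1/2}.$$
By Cauchy–Schwarz and $\mathbb E\xi^2\le1/p$, its mean is at most $2/\sqrt{np}$. The last layer is linear, so sampling it adds no bias. ∎

**Lemma 9.** *Consider (1) with the column constraint replaced by $|\omega^l_{kj}|\le K$. For each node $u$ and each $m\geq1$, there is a random $m$-ary tree of depth $L$, labelled by pairs (node, feature), with these properties.*

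- *Its law does not depend on $\omega$, and the features along each fixed branch have law $\nu_L\times\dots\times\nu_1$.*
- *The labels and the weights on its edges determine a number $Y_u\in[-K^L,K^L]$ with $|\mathbb EY_u-f_\omega(u)|\le LK^L/\sqrt m$.*

*Proof.* Draw the masks with density $H^L_u$ relative to their original law. The root has level $L$ and is labelled by $u$ and the output index. A vertex $(v,j)$ of level $l$ receives $m$ independent children $(w,k)$, each with law $\mu^l_v(w,k)H^{l-1}_w/H^l_v$. Along a branch, the density and these probabilities telescope to $\prod_l\mu^l$. Averaging over masks and summing over nodes leaves $\prod_l\nu_l$.

A leaf $(w,k)$ has value $x_{wk}$. Any other vertex takes the average, over its children, of $\omega^l_{kj}$ times the child's value, with $\sigma$ first applied to that value unless the child is a leaf. Let $Y_u$ be the value of the root.

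The ratios $z^l_{vj}/H^l_v$ obey the same recursion with exact means, and both kinds of value are bounded by $K^l$. So the mean absolute errors satisfy $e_l\le Ke_{l-1}+K^l/\sqrt m$, with $e_0=0$. Under the new mask law, $z^L_u/H^L_u$ has mean $f_\omega(u)$. ∎

*Proof of Theorem 6.* (a) Let the code have length $n$, and put $\chi_S=(-1)^{\sum_{i\in S}C(\epsilon)_i}$. Call $S$ *good* for $u$ if $|S|\le q$ and $|\mathbb E\epsilon_u\chi_S|\ge\eta2^{-q}$. The empty set is not good.

A maximal family of disjoint good sets has more than $\delta n/q$ members. Otherwise, overwrite its union with zeros. Given its queries, the decoder's mean output is then a combination of at most $2^q$ characters $\chi_S$, with coefficients in $[-1,1]$. These sets $S$ avoid the union, so none is good. The correlation of the output with $\epsilon_u$ is therefore below $\eta$, whereas it must be at least $2\eta$.

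Append to $C(\epsilon)$ its complement and $qn$ zeros. Then append independent fair bits, to obtain a word $c$ of length $n'=q(q+2)n$. Pad each set of the family to size $q$ with its own zeros. If necessary, exchange one of its positions for the complementary one, so that its parity satisfies $\mathbb E[\epsilon_u\operatorname{par}]\ge\eta2^{-q-1}$.

Complete these sets to a partition into $(q+2)n$ groups. Only $(q+2)n$ positions are not fair bits, so we can place at most one of them in each new group. Every new group then contains a fair bit, and its parity is independent of $\epsilon$. Thus
$$\mathbb E[\epsilon_uP_u(c)]\ge\frac{\delta\eta2^{-q-1}}{q(q+2)}.$$
Apply the one-partition construction of Lemma 5, which works at every depth $L\ge2$. Its error is at most $4(q+2)c_0$, so a small enough $c_0$ proves (a).

(b) Take a model of complexity greater than $\gamma$. Apply Lemma 8 with $K=\lceil8L/\gamma\rceil$ and $n=\lceil64L^2/(\gamma^2p)\rceil$. By Jensen's inequality, for some fixed pools the rounded and pooled class has complexity at least $\gamma/2$. Index its features by pool positions. It is then a network of the form (1) with uniform measures $\nu_l$ and weights in $\mathbb G_K$. The number of weights in each layer divides $n^D$.

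Encode $\epsilon$ by weights that maximize $\sum_u\epsilon_uf^\kappa_\omega(u)$. Repeat the weights of each layer until there are $n^D$ of them, and write each with $t=\lceil\log_2|\mathbb G_K|\rceil$ bits. The length is $tLn^D\le C_0p^{-D}$.

The decoder for $u$ runs Lemma 9 with $m=\lceil(4LK^L/\gamma)^2\rceil$, reading a random copy of each weight that it needs. It returns a random sign of mean $Y_u/K^L$. It reads at most $tLm^L$ positions, each with probability at most $m^L/n^D$. Its average success probability is at least $1/2+\gamma/(8K^L)$. Lemma 7 completes the proof. ∎

### D. Symmetric masks

Entrywise dropout and DropMessage, with one rate per layer, treat all features alike. This symmetry excludes the coding effect.

**Theorem 10.** *Suppose that the law of each $r^l$ is invariant under permutations of the feature index. Then $\mathfrak R_{\mathcal S}(\mathcal F)\le\gamma$ whenever $N\ge N_1(L,\gamma)$, where $N_1$ does not depend on $p$, the widths or the graph.*

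*Proof.* Round the weights by Lemma 8(i) and apply Lemma 9. Each $\nu_l$ is uniform, and permuting the feature index of the masks does not change $H$. So the law of each tree is invariant under permuting the feature labels of any level.

We may therefore generate the trees in two steps. First draw each tree and rename its features, level by level, in order of first appearance. Then apply independent uniform permutations, one per level, common to all $u$. Given the permutations, the conditional means of all the $Y_u$ depend on one set of at most $Lm^{2L}$ weights. Jensen's inequality and Massart's finite-class bound give
$$\mathfrak R_{\mathcal S}(\mathcal F)\le\frac{2L}K+\frac{LK^L}{\sqrt m}+K^L\sqrt{\frac{2Lm^{2L}\ln(2K^2+1)}N}.$$
Choose $K$, then $m$, then $N_1$. ∎

## V. Conclusion

Retention probabilities control the capacity of a mask-averaged GNN up to a loss of $p^{-1/2}$ at depth two and $p^{-1}$ at every greater depth. Both exponents are optimal. At fixed accuracy, the extra capacity is described by locally decodable codes, and feature symmetry removes its dependence on $p$.

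These results concern scalar-output ReLU networks with fixed aggregation coefficients and fixed mask laws, and the lower bounds are asymptotic as $p\to0$. We have not optimized the dependence on $L$. We also leave open whether Theorem 10 holds at the rate $N^{-1/2}$.
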